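# Recurrent neural networks with unknown weights approximate continuous functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single ReLU recurrent neural network (RNN) can converge to any continuous function as its runtime grows, provided that its weights are set exactly. This paper asks whether runtime can also make up for not knowing the weights. With the usual affine readout it cannot: once the recurrent matrix is multiplied by almost any constant, only constant functions can be approximated. We show that it can if the input is preceded by two reference pulses and the output is read as the quotient of two consecutive values. For every RNN with rational weights and every $Q\ge1$, we construct a signed directed graph such that *every* RNN on this graph with weight magnitudes in $[1/Q,Q]$ reproduces the given one on the whole input cube, with exponentially small error and constant-factor slowdown. The functions that a graph determines in this way are exactly the uniform limits of computable sequences of polynomials. With one additional real input, a single graph handles all continuous functions, and the optimal rate $t^{-s/d}$ for Hölder classes can be retained.

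## 1 Introduction

The works [1, 2] consider approximation by RNNs in which the network is chosen before the tolerance:

$$\forall f:\ \exists\,\mathcal R:\ \forall\epsilon:\quad \mathcal R\text{ is within }\epsilon\text{ of }f\text{ after running long enough.}\tag{1}$$

Hutter, Abadie and Bölcskei [2] proved (1) for univariate polynomials. Abadie, Hutter and Bölcskei [1] proved it for all continuous functions on an interval. Huang, Pang and Ye [3] then obtained the sharp rate $t^{-s/d}$ at runtime $t$ for smoothness $s$ in dimension $d$.

These constructions hold a real number in memory forever and rely on exact cancellations at every step. The authors of [3] note that their results give no stability under perturbations, and we will see that no network with their readout can have it. Thus (1) trades the unbounded size of classical approximating networks for unbounded precision of the weights.

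In this paper we remove that requirement. A *wiring* records which connections are present and which sign each one has. For every computable $f$ and every $Q\geq 1$, we prove

$$\exists\text{ wiring}:\ \forall\text{ weight magnitudes in }[1/Q,Q]:\ \forall\epsilon:\quad\text{the network is eventually within }\epsilon\text{ of }f.\tag{2}$$

Each magnitude may be chosen separately by an adversary, with $Q=10^6$ if desired, and nothing is tuned afterwards. The limit is nevertheless exactly $f$, and the runtime is that of a network with exact rational weights, up to a constant factor.

Reliable computation from unreliable parts goes back to von Neumann [4]. Discrete signals can be restored by thresholding, which is not available for a real number. Networks with one-bit weights [5] still need these weights to be exact. Pruning a random network [6] requires inspecting its weights, and in both cases the size grows as $\epsilon\to0$. Gaier and Ha [7] found by search architectures that perform well with one shared random weight. Chemical reaction networks that must be correct for all reaction rates compute only piecewise linear functions [8].

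The closest ideas come from analog-to-digital conversion. Ratio-independent converters cancel an unknown gain by using the same component several times [9], and $\beta$-encoders reach exponential accuracy with imperfect comparators and an unknown multiplier [10, 11]. These schemes concern one task and a few imprecise components. To our knowledge, no earlier result gives vanishing error for general functions of a real input with every weight imprecise.

The proof has two main steps. First, we send all numbers one after another through the same connections, so that they all acquire the same unknown gain. What survives is a *skewed network*, in which addition is exact and every subtraction carries one unknown factor $\kappa$.

Second, we remove $\kappa$. We store each number $a$ as the pair $(a,a/\kappa)$. Two subtractions in a row multiply by $\kappa^2$, and the map $(a,a^*)\mapsto(\kappa^2a^*,a)$ acts on such pairs as multiplication by $+\kappa$. This supplies a positive weight that exactly matches the unknown negative one. The pairs can only be prepared approximately, but they need to be prepared only once per computation, which is why the slowdown is constant.

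## 2 The Approximation Paradigm with Unknown Weights

Let $\rho(a)=\max(a,0)$, applied componentwise. We work with functions $f:[0,1]^d\to[0,1]$. The letters $C,C',C_1,\dots$ denote constants that do not depend on time, on the input, or on the choice of weights in $[1/Q,Q]$.

**Definition 2.1 (RNN).** An RNN $\mathcal R$ with $m$ neurons maps an input sequence $(u[t])_{t\ge0}$ to the scalar sequence $y=\mathcal Ru$ given by
$$h[-1]=0\in\mathbb R^m,\qquad h[t]=\rho(A_hh[t-1]+A_xu[t]+b_h),\qquad y[t]=A_oh[t]+b_o.$$

In [1], the input is $\mathcal Dx=(x,0,0,\dots)$ and $y[t]$ itself must converge to $f(x)$. This is incompatible with any uncertainty about the weights.

**Proposition 2.2.** *Let $\mathcal R_\lambda$ be obtained from an RNN $\mathcal R$ by replacing $A_h$ with $\lambda A_h$. For all but finitely many $\lambda>0$, the outputs of $\mathcal R_\lambda$ on finitely supported inputs have only finitely many different limits. In particular, $\mathcal R_\lambda$ converges to no nonconstant continuous function.*

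The proof is in Appendix A.1. We therefore measure the input and the output against a reference.

**Definition 2.3 (Wiring).** A *wiring* is a matrix $S\in\{-1,0,1\}^{m\times m}$ together with an input neuron and an output neuron. A *realization* is an RNN with scalar input such that:

- $\operatorname{sign}(A_h)=S$, $b_h=0$ and $b_o=0$;
- $A_x$ and $A_o$ each have a single nonzero entry, which is positive and located at the input and the output neuron, respectively.

It is a *$Q$-realization* if all nonzero weights have magnitude in $[1/Q,Q]$.

**Definition 2.4.** For $x\in[0,1]^d$, let $\mathcal Sx=(1,1,x_1,\dots,x_d,0,0,\dots)$. With $y=\mathcal R\mathcal Sx$, put
$$\widehat{\mathcal R}x[t]=\frac{y[2t+1]}{y[2t]}.$$
We say that $\mathcal R$ *approximates* $f$ if $y[2t]>0$ on the whole cube for all large $t$, and $\sup_x|\widehat{\mathcal R}x[t]-f(x)|\to0$.

Both reference pulses are needed when $Q>1$. To see this, take $d=1$.

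- Without a reference, rescaling $A_x$ forces $f(x)=f(x/\lambda)$ for $\lambda$ slightly larger than $1$. Hence $f$ is constant.
- With one reference, replacing $A_h$ by $\lambda A_h$ amounts to dividing $u[t]$ by $\lambda^t$ and multiplying $y[t]$ by $\lambda^t$. This forces $f(x)=\lambda f(x/\lambda)$. Hence $f$ is linear.

The weights must be constant in time, because changing the input weight between two pulses is the same as changing $x$. Finally, one cannot allow all the zero weights to be perturbed as well, as we prove in Appendix A.2.

**Proposition 2.5.** *Suppose that an RNN approximates $f$ for every $A_x$ in a nonempty open subset of $\mathbb R^m$, the other weights being fixed. Then $f$ is constant.*

As in [1], neuron activities are exact real numbers. Their overall level will grow or decay geometrically, at a rate that depends on the weights. We make no claim about noise in the activities, and we do not optimize the number of neurons.

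## 3 Main Results

Write $[a]=\min(\rho(a),1)$. Our main theorem says that whatever exact rational weights achieve, a wiring achieves at the same speed.

**Theorem 3.1.** *Let $\mathcal R_0$ be an RNN with rational weights and input dimension $d$, and let $Q\ge1$. There are a wiring, a constant $C$, and integers $n(t)\ge t/C$ such that every $Q$-realization $\mathcal R$ satisfies*
$$\sup_{x\in[0,1]^d}\Big|\widehat{\mathcal R}x[t]-\big[(\mathcal R_0\mathcal Dx)[n(t)]\big]\Big|\le2^{-n(t)},\qquad t\ge C.$$

The proof is completed in Section 6.2. It also shows that every polynomial $f:[0,1]^d\to[0,1]$ with rational coefficients is approximated with error $2^{-t/C}$.

Call $f$ *limit computable* if it is the uniform limit of a computable sequence of polynomials with rational coefficients. No rate of convergence is required. This includes every function that is computable in the sense of computable analysis.

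**Theorem 3.2.** *For continuous $f:[0,1]^d\to[0,1]$, the following are equivalent.*

*(a) $f$ is limit computable.*

*(b) For every $Q\ge1$, there is a wiring all of whose $Q$-realizations approximate $f$, uniformly in the realization.*

*(c) For every probability distribution on $(0,\infty)$ with finite mean and every $\delta>0$, there is a wiring whose realization with independent magnitudes from this distribution approximates $f$ with probability at least $1-\delta$.*

*(d) For some wiring, the realizations approximating $f$ have positive Lebesgue measure.*

We prove that (a) implies (b) and (c) in Section 6.3. Each of these implies (d), and Appendix A.3 shows that (d) implies (a).

The remaining continuous functions need an exact real parameter. In [1] it is a weight. Here it is an input, and it does not depend on the weights. Let $\mathcal H^s$ be the set of $[0,1]$-valued functions in the unit ball of the Hölder space of order $s>0$ on $[0,1]^d$, normalized as in [3].

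**Theorem 3.3.** *Let $d\in\mathbb N$ and $Q\ge1$.*

*(a) There is a wiring such that, for every continuous $f:[0,1]^d\to[0,1]$, some $p_f\in[0,1]$ satisfies*
$$e_f(t):=\sup_{\mathcal R}\ \sup_{x\in[0,1]^d}\big|\widehat{\mathcal R}(x,p_f)[t]-f(x)\big|\longrightarrow0,$$
*where $\mathcal R$ ranges over all $Q$-realizations.*

*(b) For every $s>0$, there are a wiring and numbers $p_f\in[0,1]$ such that $e_f(t)\le Ct^{-s/d}$ for all $f\in\mathcal H^s$ and $t\ge C$. No wiring achieves a better order on $\mathcal H^s$.*

The upper bounds are proved in Section 6.3 and the lower bound in Appendix A.4.

## 4 Skewed networks and register machines

We may assume that $Q\ge2$ is an integer. Put $K=Q^4$. The parameters $(\kappa,\gamma,x)$ are *admissible* if $\kappa\in[1/K,K]$, $\gamma\in[1/Q,Q]$ and $x\in[0,1]^d$. Let
$$\xi=(1,\gamma,\gamma^2x_1,\dots,\gamma^{d+1}x_d),\tag{3}$$
padded with zeros when necessary. We will see that $\kappa$ and $\gamma$ are the only traces that the unknown weights leave in the computation.

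### 4.1 The two models

A *skewed map* is a map $v\mapsto\rho(B^+v-\kappa B^-v)$, where $B^\pm$ are nonnegative rational matrices that do not depend on $\kappa$.

**Definition 4.1 (Skewed network).** A *skewed network* iterates one skewed map from $v[0]=\xi$. It has two output coordinates $v_{\rm num}$ and $v_{\rm den}$. It is *regular* if $1\le\|v[j]\|_\infty\le C$ for all $j$ and all admissible parameters.

To program these networks, we follow the idea behind the Turing machines with neural units of [1]: a discrete controller issues commands to real registers that it never reads.

**Definition 4.2 (Register machine).** A *register machine* has finitely many states, finitely many counters with values in $\mathbb N_0$, and a finite vector $v$ of nonnegative real registers. In each step it inspects its state and tests which counters vanish. It then changes state, changes each counter by at most one, and applies to $v$ one of finitely many *commands*.

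The machine is *skewed* if its commands are skewed maps. It is *exact* if they have the form $v\mapsto\rho(Mv)$ with $M$ rational. A *procedure* is an exact machine that halts within $Cn$ steps when started with $n\ge1$ in its first counter. All other counters start at zero.

The identity is a command in both cases, since registers are nonnegative. A counter of size $O(n)$ can be copied, cleared or multiplied by a constant in $O(n)$ steps. A procedure may therefore make a bounded number of calls to other procedures, with parameters $O(n)$.

### 4.2 From skewed machines to skewed networks

**Lemma 4.3.** *Suppose that a skewed machine started on $\xi$ has registers bounded uniformly in time and in the admissible parameters, and fix two output registers. There are a regular skewed network and $L\in\mathbb N$ such that, for $j\ge2$, the outputs of the network at time $j$ equal those of the machine after $\lfloor(j-2)/L\rfloor$ steps.*

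*Proof.* We keep a copy of $\xi_1=1$, so constants are available. We represent the state by a one-hot vector, and a counter value $c$ by $b^{-c}$ with $b=2K^2$. Changing a counter is then a skewed map.

The number $\theta=\rho(1-\kappa Kb^{-c})$ is zero if $c=0$ and at least $1/2$ otherwise. Hence $\rho(1-2K\kappa\theta)$ is exactly the indicator of $c=0$. For bits $\beta_i$, the number $\rho(1-K\kappa\sum_i\beta_i)$ is exactly their NOR. A fixed composition of skewed maps therefore computes the next state. It also computes, for each possible update $\iota$ of the counters and registers, a bit $\beta_\iota$ that is $0$ if $\iota$ is selected and $1$ otherwise.

Let $v$ now include the counter coordinates. The updated vector is
$$\sum_\iota\rho\big(B_\iota^+v-\kappa B_\iota^-v-\kappa N\beta_\iota\mathbf 1\big),$$
where $N$ is an integer such that $N/K$ bounds all entries of all $B^+_\iota v$. This is the usual selection device [1, 12].

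One machine step is thus a composition of $L$ skewed maps. Arrange the $L$ layers in a cycle, and let each carry copies of the constant $1$ and of the two output registers. Add $d+2$ input coordinates that load the initial configuration into the first layer at time $1$ and vanish afterwards. There are no biases, so only one layer is nonzero at a time. Two further coordinates sum the copies of the output registers over all layers. All coordinates are bounded and one of them always equals $1$, so the network is regular. ∎

## 5 Simulation of skewed networks by wirings

**Theorem 5.1.** *For every regular skewed network there are a wiring and $\tau\in\mathbb N$ with the following property. Every $Q$-realization determines admissible $\kappa,\gamma$ such that, on every input $\mathcal Sx$ and for all $t\ge\tau$,*
$$(y[2t],\,y[2t+1])\ \text{ is a positive multiple of }\ (\gamma v_{\rm den}[j],\,v_{\rm num}[j]).$$
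*Here $j\ge2t/\tau-3$ depends only on $t$.*

The proof occupies Sections 5.1 to 5.3.

### 5.1 Reduction to the weights $1$ and $-\kappa$

Choose $D\in\mathbb N$ such that $DB^\pm$ are integer matrices, and let $M\in\mathbb N$ bound their entries. We form a list of *slots* $0,\dots,k-1$, in this order:

1. $d+2$ input slots;
2. $M$ positive copies of each coordinate of $v$;
3. $M$ negative copies of each coordinate of $v$.

By reordering the positive copies and inserting unused slots among them, we arrange that $k\ge4$ is even, and that positive copies of $v_{\rm den}$ and $v_{\rm num}$ occupy slots $i_0$ and $i_0+1$ with $i_0$ odd. Put $\epsilon_i=-\kappa$ for negative copies and $\epsilon_i=1$ otherwise.

Define $E\in\{0,1\}^{k\times k}$ as follows. The row of any copy of coordinate $a$ selects, for each $b$, exactly $DB^+_{ab}$ positive and $DB^-_{ab}$ negative copies of coordinate $b$. If $a$ is one of the first $d+2$ coordinates, it also selects the corresponding input slot. All other rows vanish. Let
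$$\omega[0]=\xi,\qquad\omega_j[\ell+1]=\rho\Big(\sum_iE_{ji}\epsilon_i\,\omega_i[\ell]\Big).\tag{4}$$
By induction, for $\ell\ge1$ the input slots vanish and every copy of $a$ holds $D^{\ell-1}v_a[\ell-1]$.

### 5.2 The signal path

The *signal neurons* are the input and output neurons, a ring $z_0,\dots,z_{2k-1}$, an accumulator $s$, and five relays $r_+,r_-,r_{\rm w},r_{\rm d},r_{\rm h}$. Their connections are
$$\mathrm{in}\to z_0\to z_1\to\dots\to z_{2k-1}\to z_0,\qquad z_0\to r_\pm\to s,\qquad s\to s,$$
$$s\to r_{\rm w}\to z_0,\qquad z_0\to r_{\rm d}\to\mathrm{out},\qquad\mathrm{out}\to r_{\rm h}\to\mathrm{out}.$$
The connection $r_-\to s$ is negative and all others are positive.

Suppose for now that we can force $z_{2k-1}$, $s$ and the relays to be zero at times of our choice. Writing $z=z_0$, we obtain
$$\begin{aligned}
z[t]&=\sigma_0u[t-1]+\chi_{\rm k}[t]\,g\,z[t-2k]+\chi_{\rm w}[t]\,\beta\,s[t-2],\\
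s[t]&=\chi_{\rm s}[t]\,\rho\big(\lambda s[t-1]+\alpha(\chi_+[t]-\kappa\chi_-[t])\,z[t-2]\big),\\
y[t]&=\chi_{\rm d}[t]\,\mu\,z[t-2]+(1-\chi_{\rm d}[t])\,\nu\,y[t-2],
\end{aligned}\tag{5}$$
where the switches $\chi\in\{0,1\}$ are ours to choose. The positive constants $\sigma_0,g,\beta,\alpha,\mu,\nu$ are products of weights, and $\lambda$ is the weight of $s\to s$. The constant $\kappa$ is the absolute gain of $z_0\to r_-\to s$ divided by the gain $\alpha$ of $z_0\to r_+\to s$. Hence $\kappa$ and $\gamma:=1/\lambda$ are admissible, whatever the value of $k$.

We use a schedule of period $\tau=4k^2+k$, which is even. Cycle $\ell\ge0$ begins at $T=1+\ell\tau$, and we put $T_j=T+4kj$. By default, $\chi_{\rm k}=\chi_{\rm s}=1$ and the other switches are $0$. The exceptions, for $0\le i,j<k$, are as follows.

| Action | Time | Switch |
|---|---|---|
| clear the accumulator | $T_j+1$ | $\chi_{\rm s}=0$ |
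| read slot $i$, if $E_{ji}=1$ | $T_j+i+2$ | $\chi_-=1$ for a negative copy, otherwise $\chi_+=1$ |
| write new slot $j$ | $T_j+3k+j$ | $\chi_{\rm w}=1$ |
| erase old slot $i$ | $T+4k^2+i$ | $\chi_{\rm k}=0$ |
| refresh the output | $T+i_0+2,\ T+i_0+3$ | $\chi_{\rm d}=1$ |

**Lemma 5.2.** *Put $\sigma_\ell=\sigma_0(\alpha\beta g^{2k-1}\lambda^{3k-4})^\ell$. In cycle $\ell$,*
$$z[T+i]=\sigma_\ell\lambda^i\omega_i[\ell]\quad(0\le i<k),\qquad z[T+i]=0\quad(k\le i<2k).$$

*Proof.* For $\ell=0$ and $0\le i<2k$ we have $z[1+i]=\sigma_0u[i]$. This is the claim, by (3) and $\gamma=1/\lambda$.

Assume the claim for $\ell$. Each revolution of the ring takes $2k$ steps and multiplies a pulse by $g$. All writes in this cycle go to the empty half of the ring, so
$$z[T_j+i]=g^{2j}\sigma_\ell\lambda^i\omega_i[\ell],\qquad0\le i,j<k.$$
If this pulse is read, it enters the accumulator at time $T_j+i+2$. By time $T_j+3k+j-2$ it has been multiplied by $\lambda^{3k+j-i-4}$, so the factor $\lambda^i$ cancels.

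All positive terms arrive before all negative terms. Clipping at zero after each term therefore has the same effect as clipping once at the end. By (4),
$$s[T_j+3k+j-2]=\alpha g^{2j}\lambda^{3k+j-4}\sigma_\ell\,\omega_j[\ell+1].$$
This value is written with gain $\beta$ at time $T_j+3k+j$. It makes $2k-2j-1$ further revolutions by time $T+\tau+j$. Hence
$$z[T+\tau+j]=\alpha\beta g^{2k-1}\lambda^{3k-4}\sigma_\ell\,\lambda^j\omega_j[\ell+1].$$
The other half of the ring has been erased. This proves the claim for $\ell+1$. ∎

The time $T+i_0+2$ is even. At this time and the next, the output is a positive multiple of $(\omega_{i_0}[\ell],\lambda\omega_{i_0+1}[\ell])$. Until the next refresh, both values are multiplied by $\nu$ every two steps. This gives the conclusion of Theorem 5.1 with
$$j=\lfloor(2t-i_0-3)/\tau\rfloor-1.$$
It remains to enforce the schedule with imprecise weights.

### 5.3 The clock

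Consider the trajectory defined by (5). Let $H[0]$ be the activity of the input neuron at time $0$. For $t\ge1$, let $H[t]$ be the largest activity in the ring. We claim that there is a constant $\Gamma$ such that
$$\text{every signal activity at time }t+1\text{ is at most }\Gamma H[t],\qquad t\ge0.\tag{6}$$

During cycle $\ell$, every signal activity arises from boundedly many pulses of the current or the previous cycle, through boundedly many connections. By regularity it is at most $C\sigma_\ell D^\ell$.

For the lower bound on $H$, the old slots stay in the ring at least until time $T+4k^2-2$, and all new slots are present from time $T+4k^2-1$ on. In cycle $0$, the first reference pulse is present from time $1$. Regularity thus gives $H[t]\ge\sigma_\ell D^\ell/C$ throughout cycle $\ell$. Since $\sigma_{\ell+1}/\sigma_\ell$ is bounded above and below, and $H[0]\ge1/Q$, (6) follows.

Now add groups $\mathcal C_\phi$, $\phi\in\mathbb Z/\tau\mathbb Z$, of $W$ *clock neurons* each, connected as follows.

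- Every ring neuron excites every clock neuron, and the input neuron excites $\mathcal C_1$.
- Every neuron of $\mathcal C_\phi$ inhibits all clock neurons outside $\mathcal C_{\phi+1}$.
- Every neuron of $\mathcal C_\phi$ inhibits the signal neurons that the schedule forces to zero at times congruent to $\phi+1$.

Write $w_{ab}$ for the weight from $b$ to $a$. We require
$$\sum_{c\in\mathcal C_\phi}|w_{ac}|\,w_{ci}\ \ge\ \Gamma\sum_{b\text{ signal}}\rho(w_{ab})\tag{7}$$
whenever $\mathcal C_\phi$ inhibits $a$ and $i$ excites $\mathcal C_\phi$. The left side is at least $WQ^{-2}$, and the right side has a bound independent of $W$. So (7) holds for all $Q$-realizations once $W$ is large.

We show by induction that, at each time $t\ge1$, the signal neurons follow (5), the group $\mathcal C_t$ is uninhibited, and all other clock neurons vanish. At time $1$, only $\mathcal C_1$ among the groups is excited, and no switched neuron has yet received a signal.

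For the step from $t$ to $t+1$, let $i$ attain $H[t-1]$. Each $c\in\mathcal C_t$ has activity at least $w_{ci}H[t-1]$ at time $t$. By (6) and (7), every neuron inhibited by $\mathcal C_t$ vanishes at time $t+1$. No other neuron receives any input from the clock at that time. This completes the induction and the proof of Theorem 5.1. ∎

### 5.4 Random magnitudes

**Lemma 5.3.** *Fix a distribution on $(0,\infty)$ with finite mean, and $\delta>0$. Let $Q$ be so large that five independent samples all lie in $[1/Q,Q]$ with probability at least $1-\delta/3$. Then $W$ can be chosen so that, for independent magnitudes from this distribution, the conclusion of Theorem 5.1 holds with probability at least $1-\delta$.*

*Proof.* The constants $\kappa,\gamma$ involve only five weights, so they are admissible with probability at least $1-\delta/3$. On this event, Section 5.2 applies unchanged. Moreover, (6) holds with a finite constant that depends only on the weights of the signal path. Fix a deterministic $\Gamma$ that exceeds this constant except with probability $\delta/3$.

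There are $O(W)$ inequalities (7). Each left side is a sum of $W$ independent, identically distributed positive variables. By truncation and Hoeffding's inequality, all left sides exceed $cW$, for some $c>0$, with probability tending to one. Since the mean is finite, the largest of the $O(W)$ weights on the right sides is $o(W)$ in probability. Thus (7) fails with probability at most $\delta/3$ when $W$ is large. ∎

## 6 Machine constructions

### 6.1 Exact arithmetic from skewed arithmetic

**Proposition 6.1.** *Suppose that a procedure started on $\xi$ with parameter $n$ halts with two registers holding $a_n\ge1/C$ and $b_n\le C$, for all admissible $\gamma,x$. Then there are a skewed machine with uniformly bounded registers and integers $n=n(j)\ge j/C'$ such that, after any number $j\ge C'$ of steps,*
$$v_{\rm den}>0,\qquad\Big|\frac{v_{\rm num}}{\gamma v_{\rm den}}-\frac{b_n}{\gamma a_n}\Big|\le2^{-n-1}$$
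*for all admissible parameters.*

*Proof.* Multiply all command matrices of the procedure by one rational $\theta\in(0,1]$, so that they have $\ell^\infty$ operator norm at most $1$. Its registers then stay below $R=Q^{d+1}$. If it takes $J\le Cn$ steps, its two results are multiplied by $\theta^J$.

The skewed machine keeps $\xi$, and in particular the constant $1$, in registers that it never changes. It has working vectors $v,v^*,w$, a register $e^*$, and two separate output registers. For $n=1,2,4,\dots$ it performs three stages.

*Calibration.* Set $v=\xi$ and $v^*=w=0$, and repeat the command
$$v^*\leftarrow\rho\big(v^*+K^{-1}v-\kappa K^{-1}v^*\big)$$
$C_1n$ times. Since $0\le1-\kappa/K\le1-K^{-2}$, the result is $v^*=\big(1-(1-\kappa/K)^{C_1n}\big)v/\kappa$, and
$$\|v^*-v/\kappa\|_\infty\le KR\,(1-K^{-2})^{C_1n}.\tag{8}$$
Copy the first entry of $v^*$, which approximates $1/\kappa$, into $e^*$.

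*Computation.* Run the controller of the procedure with parameter $n$. Put $N=KR$. When the controller issues the matrix $M=M^+-M^-$, with $M^\pm\ge0$, execute first
$$w\leftarrow\rho(Ne^*\mathbf 1-\kappa v^*)$$
and then, simultaneously,
$$v\leftarrow K^{-1}\rho\big(NM^+\mathbf 1-\kappa M^+w-\kappa M^-v\big),\qquad v^*\leftarrow K^{-1}\rho\big(M^+v-\kappa M^-v^*\big).$$
Both commands are skewed maps.

*Output.* In a single step, copy the entries of $v$ corresponding to $a_n$ and $b_n$ into $v_{\rm den}$ and $v_{\rm num}$.

We first analyze the computation under perfect calibration, that is, with $v^*=v/\kappa$ and $e^*=1/\kappa$. If $\|v\|_\infty\le R$, then $w=(N/\kappa)\mathbf 1-v$, because $N/\kappa\ge R$. Consequently,
$$NM^+\mathbf 1-\kappa M^+w=\kappa M^+v.$$
The new values are therefore
$$v_{\rm new}=\frac\kappa K\,\rho(Mv),\qquad v^*_{\rm new}=\frac1K\,\rho(Mv)=\frac{v_{\rm new}}\kappa.\tag{9}$$
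So perfect calibration is preserved, as is the bound $\|v\|_\infty\le R$. The outputs are $(\theta\kappa/K)^J(a_n,b_n)$.

Now consider the actual run. The controller does not read the registers, so it issues the same commands. These have a common Lipschitz constant $\Lambda\ge1$, uniformly in $\kappa$. By (8), the two runs differ by at most
$$KR\,\Lambda^{2Cn}(1-K^{-2})^{C_1n}.$$
For any prescribed $C_2$, a large $C_1$ makes this at most $2^{-C_2n}$ for all $n\ge1$. In particular, all registers are bounded.

The perfectly calibrated denominator is at least $(\theta/K^2)^{Cn}/C$, and $b_n/a_n$ is bounded. A large $C_2$ therefore gives the stated positivity and accuracy. Finally, round $n$ takes $O(n)$ steps. After $j\ge C'$ steps, the last completed round thus has $n\ge j/C'$. ∎

### 6.2 Removing the factor $\gamma$

We use Yarotsky's multiplication scheme [13], which was put into recurrent form in [2].

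**Lemma 6.2.** *For every $R\in\mathbb N$, there is a procedure that, given registers holding $1$ and $a,b\in[0,R]$, computes a nonnegative number within $R^24^{-n}$ of $ab$.*

*Proof.* For $a\in[0,1]$, put $a_0=a$ and $a_{i+1}=\frac12\min(a_i,4^{-i}-a_i)$. Then $a-\sum_{i=1}^na_i$ is the linear interpolant of $a^2$ on the grid $2^{-n}\mathbb Z$, and it exceeds $a^2$ by at most $4^{-n-1}$ [13]. Each step takes boundedly many exact commands, because $\min(a,b)=a-\rho(a-b)$. Now use
$$ab=R^2\Big(2\big(\tfrac{a+b}{2R}\big)^2-\tfrac12\big(\tfrac aR\big)^2-\tfrac12\big(\tfrac bR\big)^2\Big)$$
and take the positive part. ∎

**Theorem 6.3.** *Suppose that a procedure started on $(1,x,0,\dots,0)$ with parameter $n$ halts with $F_n(x)$ in one register. For every $Q$ there are a wiring and integers $n(t)\ge t/C$ such that all $Q$-realizations satisfy*
$$y[2t]>0,\qquad\big|\widehat{\mathcal R}x[t]-[F_{n(t)}(x)]\big|\le2^{-n(t)}\qquad(x\in[0,1]^d,\ t\ge C).$$
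*For independent magnitudes from a given distribution with finite mean, a suitable wiring has the same property with probability at least $1-\delta$.*

*Proof.* We build a procedure that starts on $\xi$. Put $U=\gamma^{d+1}$. Multiply the entry $1$ by $\gamma$ a total of $d+1$ times, and the entry $\gamma^{i+1}x_i$ a total of $d-i$ times. Use Lemma 6.2 with parameter $C_3n$ and range $[0,Q^{d+1}+1]$, and keep copies of $1$ and $\gamma$. This produces $U\cdot(1,x)$ with error at most $C4^{-C_3n}$. Let $a_n$ be the computed value of $U$.

Run the given procedure on the computed vector. Its commands are positively homogeneous and Lipschitz, so it returns $UF_n(x)$ with error at most $C^n4^{-C_3n}$. Take the minimum of this number and $a_n$, and multiply by $\gamma$ once more to obtain $b_n$. For large $C_3$, we have $a_n\ge Q^{-d-1}/2$, the number $b_n$ is bounded, and
$$\Big|\frac{b_n}{\gamma a_n}-[F_n(x)]\Big|\le2^{-n-1}.$$

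Apply Proposition 6.1, Lemma 4.3 and Theorem 5.1 in turn. Each slows time by at most a constant factor, and the two errors add up to at most $2^{-n}$. For random magnitudes, choose $Q$ and $W$ as in Lemma 5.3. ∎

*Proof of Theorem 3.1.* Compute $h=\rho(A_xx+b_h)$, apply $h\leftarrow\rho(A_hh+b_h)$ exactly $n$ times, and return $\rho(A_oh+b_o)$. The weights of $\mathcal R_0$ are rational and a register holds $1$, so this is a procedure. Theorem 6.3 applies. ∎

A fixed rational polynomial is evaluated by boundedly many calls to Lemma 6.2. This gives the exponential rate stated after Theorem 3.1.

### 6.3 Continuous functions

We use maxima of cones, a classical device that also appears in [3]. For $q\ge1$, let $Z_q=(4^{-q}\mathbb Z\cap[0,1))^d$. Choose $q$-bit numbers $c_{q,z}\in[0,1)$ such that $\eta_q=\max_{z\in Z_q}|c_{q,z}-f(z)|\to0$, and put
$$g_q(x)=\max_{z\in Z_q}\rho\big(c_{q,z}-2^q\|x-z\|_1\big).$$
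Let $\omega_f$ be the modulus of continuity of $f$ for $\|\cdot\|_1$. A positive term has $\|x-z\|_1\le2^{-q}$, and some $z$ has $\|x-z\|_1\le d4^{-q}$. Hence
$$\|g_q-f\|_\infty\le\eta_q+\omega_f(d2^{-q})+d2^{-q}\longrightarrow0.$$

The values $g_1(x),g_2(x),\dots$ can be computed one after another with finitely many registers and exact commands. Dyadic numbers are built from their bits $\beta$, least significant first, by $c\leftarrow(c+\beta)/2$. The other operations are addition, doubling, and
$$|a-b|=\rho(a-b)+\rho(b-a),\qquad\max(a,b)=a+\rho(b-a).$$
Counter machines simulate Turing machines [14], so the controller can issue any computable sequence of commands, idling in between.

Let $F_n(x)$ be the last value $g_q(x)$ completed within $n$ steps, or $0$ if there is none. Stopping after $n$ steps makes this a procedure, and $F_n\to f$ uniformly. It remains to say where the bits of the $c_{q,z}$ come from.

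*Proof that (a) implies (b) and (c) in Theorem 3.2.* Let $P_q\to f$ be a computable sequence of rational polynomials. The controller computes $c_{q,z}$ as a nearest $q$-bit number in $[0,1)$ to $P_q(z)$. Apply Theorem 6.3. ∎

*Proof of Theorem 3.3(a).* List the bits $\beta_1,\beta_2,\dots$ of the $c_{q,z}$ in the order in which they are used, and put $p_f=\sum_i3\beta_i4^{-i}\in[0,1]$. For any number $p$ of this form, the first bit is $\beta_1=\rho(4p-1)-\rho(4p-2)$, and $4p-3\beta_1$ encodes the remaining bits. The bits are thus extracted by exact commands, and the sequence of commands does not depend on $f$. Apply Theorem 6.3 in dimension $d+1$. ∎

*Proof of the upper bound in Theorem 3.3(b).* We use [3, Theorem 1 and Section 3]. It provides a recurrence
$$z_0=\rho(Ux+a_f),\qquad z_{n+1}=\rho(Wz_n+b)$$
satisfying $\sup_x|Vz_n+c-f(x)|\le C(1+n)^{-s/d}$ for all $f\in\mathcal H^s$ and $n\ge0$. All coefficients are dyadic and independent of $f$, except for one entry of $a_f$, which ranges over a bounded set.

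Write that entry as a fixed rational affine function of $p_f\in[0,1]$. Running $n$ steps of the recurrence and returning $\rho(Vz_n+c)$ is then a procedure on $(1,x,p_f)$. Theorem 6.3 gives
$$e_f(t)\le C(1+n(t))^{-s/d}+2^{-n(t)}\le C't^{-s/d}.\qquad∎$$

## Appendix A. Impossibility results and lower bounds

An *activation pattern* is a diagonal $0$–$1$ matrix marking the neurons with positive preactivation. We use the standard facts that a semialgebraic set has finitely many connected components and that quantifier elimination over the reals is effective [15].

### A.1 Proof of Proposition 2.2

After the input has ended, $h[t+i]=D_i(\lambda A_hh[t+i-1]+b_h)$ with activation patterns $D_i$. For each of the finitely many sequences $\mathbf D=(D_1,\dots,D_m)$, let
$$V_{\mathbf D}=\big\{(A_o\zeta,\ A_oD_1A_h\zeta,\ \dots,\ A_oD_mA_h\cdots D_1A_h\zeta):\zeta\in\mathbb R^m\big\}.$$
This is a proper subspace of $\mathbb R^{m+1}$ and does not depend on $\lambda$. When $\mathbf D$ occurs after time $t$, the vector $(y[t],\dots,y[t+m])$ lies in a fixed translate of $\operatorname{diag}(1,\lambda,\dots,\lambda^m)V_{\mathbf D}$.

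If $y[t]\to c$, some $\mathbf D$ occurs infinitely often, so its translate contains $c\mathbf 1$. If one translate contains two different vectors of this form, then $(1,\lambda^{-1},\dots,\lambda^{-m})\in V_{\mathbf D}$. Since $V_{\mathbf D}$ lies in a hyperplane, this happens for at most $m$ values of $\lambda$. For all remaining $\lambda$, each $\mathbf D$ accounts for at most one limit. ∎

### A.2 Proof of Proposition 2.5

Write $a=A_x$, and let $T=d+1$ be the time of the last input. For fixed activation patterns $D_0,\dots,D_T$, all preactivations up to time $T$ are polynomials in $(a,x)$, and
$$h[T]=D_T\big(G(x)a+c\big),\qquad G(x)=x_dI+\sum_{t<T}u[t]\,A_hD_{T-1}\cdots A_hD_t.$$
Here $c$ does not depend on $(a,x)$, and $\det G(x)$ is monic in $x_d$.

Consider the finitely many nonzero polynomials among all these preactivations and determinants. Choose $a$ in the given open set so that none of them vanishes identically in $x$. Let $X$ be the set of $x\in(0,1)^d$ at which none of them vanishes.

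For $x\in X$, induction on time shows that the activation patterns are constant near $(a,x)$. For $x'$ near $x$, the vector $a'=G(x')^{-1}G(x)a$ is near $a$, and the pair $(a',x')$ produces the same state $h[T]$. All later outputs then agree, so $f(x')=f(x)$.

Thus $f$ is locally constant on $X$, which is dense and has finitely many components. Being a uniform limit of continuous functions, $f$ is continuous, and hence constant. ∎

### A.3 Proof that (d) implies (a) in Theorem 3.2

We use a majority argument of the kind introduced in [16]. By the Lebesgue density theorem, there is a rational box of weights in which the realizations approximating $f$ have relative volume greater than $3/4$.

For a function $P$, let $X_t(P,\epsilon)$ be the set of weights in this box for which $y[2t]>0$ and $|\widehat{\mathcal R}x[t]-P(x)|<\epsilon$ for all $x$. For every $\eta>0$, Fatou's lemma shows that $X_t(f,\eta)$ has relative volume greater than $2/3$ for all large $t$.

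If $P$ is a rational polynomial and $\epsilon$ is rational, then $X_t(P,\epsilon)$ is an effectively given semialgebraic set. Its volume can be computed to any accuracy by inner and outer approximation with grid cubes.

Enumerate the rational polynomials. At stage $t$, consider the first $t$ of them and the tolerances $\epsilon\in\{1,1/2,\dots,1/t\}$. Accept the pair $(P,\epsilon)$ if the relative volume of $X_t(P,\epsilon)$, computed to within $1/20$, exceeds $3/5$. Let $P_t$ belong to an accepted pair with the smallest $\epsilon$, and put $P_t=0$ if there is none.

Fix $\eta=1/r$ with $r\in\mathbb N$, and a rational polynomial $P$ with $\|P-f\|_\infty<\eta/2$. For large $t$, the pair $(P,\eta)$ is accepted, because $X_t(P,\eta)\supseteq X_t(f,\eta/2)$. Hence $X_t(P_t,\eta)$ has relative volume greater than $1/2$, so it meets $X_t(f,\eta)$. This gives $\|P_t-f\|_\infty\le2\eta$. The computable sequence $(P_t)$ therefore converges uniformly to $f$. ∎

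### A.4 The lower bound in Theorem 3.3(b)

Fix any realization, with $m$ neurons. Divide the cube into $N=r^d$ equal cells. Add to the constant $1/2$ a smooth bump of height $\pm cr^{-s}$ at the center of each cell. For small $c>0$, all $2^N$ resulting functions lie in $\mathcal H^s$.

Suppose that each of them is approximated at time $t$ with error less than $cr^{-s}$. Then, as $p$ ranges over $[0,1]$, the values of $y[2t+1]-y[2t]/2$ at the $N$ centers take all $2^N$ strict sign patterns.

For fixed $x$, each step of the network divides an interval of $p$ on which the state is affine into at most $m+1$ such intervals, as in [1, Appendix E]. So there are at most $2N(m+1)^{2t+2}$ strict sign patterns. This forces $N\le C(t+1)$. Choosing the smallest $r$ with $r^d>C(t+1)$ shows that some $f\in\mathcal H^s$ has error at least $c'(t+1)^{-s/d}$ at time $t$, for every choice of $p_f$. ∎
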